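\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{\LARGE\bf A Randomized Gap Penalty Method for Mathematical Programming with Equilibrium Constraints: Nearly Dimension-Free Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gap penalty method of Lin and Ohtsuka treats complementarity constraints through two projections onto the nonnegative orthant. We ask what can be computed when the orthant is replaced by an arbitrary convex set or function, known only through its projection or proximal map. The equilibrium is assumed to be strongly regular, but it need not be monotone or come from an optimization problem. We prove three results.
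(i) A randomized gap penalty method reaches $(\delta,\eps)$-stationarity, both in the multiplier sense (C-stationarity) and in Goldstein's sense for the reduced cost, with $\widetilde O(\delta^{-1}\eps^{-3})$ oracle calls. The dimension enters only through one logarithm.
(ii) Every deterministic method needs a number of calls at least linear in the dimension.
(iii) Every method, randomized or not, needs exponentially many calls to approach an M-stationary point.
The key to (i) is that, for affine data, an equilibrium problem and its adjoint are related by a volume-preserving change of variables.
\end{abstract}

\section{Introduction}

\subsection{Background}

In \textit{mathematical programming with equilibrium constraints} (MPEC), some variables must solve a variational inequality parameterized by the others. Such problems arise in the optimal control of nonsmooth systems, in leader--follower games, and in bilevel optimization. When the underlying set is the nonnegative orthant, one obtains complementarity constraints (MPCC).

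Lin and Ohtsuka \cite{LO24} penalize complementarity with the D-gap function. In \cite{LO25}, they show that limits of stationary points are C-stationary if MPCC-LICQ holds and the penalized cost stays bounded, and they study strong stationarity under further conditions. Other recent methods reach M- or B-stationary points \cite{WTP26,NL25}. These analyses use the explicit list of pieces of the complementarity set. The D-gap function itself needs no such list, since it is computed from two projections. This suggests asking how much can be achieved with projections alone.

Under Robinson's strong regularity \cite{Rob80}, an MPEC amounts to minimizing a Lipschitz \textit{reduced cost} $\Phi$ of $n_x$ variables. Given gradients of $\Phi$, a $(\delta,\eps)$-Goldstein stationary point can be found in $\widetilde O(\delta^{-1}\eps^{-3})$ steps \cite{ZLJSJ20,DDLPY22,CMO23}. However, the classical adjoint formula for these gradients requires derivatives of the projection \cite{OKZ98}. Methods that avoid such derivatives take random differences in the upper-level variable \cite{CSY23,FP26}, and the general bound for that approach, $O(n_x\delta^{-1}\eps^{-3})$, is linear in the dimension \cite{KS24}.

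The dimension-free results that we know use more structure. For example, when the lower level is a strongly convex program with linear inequality constraints, \cite{KPWZS24} obtains $\widetilde O(n_x\delta^{-1}\eps^{-3})$ calls, or $\widetilde O(\delta^{-1}\eps^{-4})$ if an oracle supplies the optimal multipliers.

\subsection{Contribution}

First, we show that the difference of two nearby equilibria gives a bounded and almost unbiased estimate of the averaged gradient of $\Phi$ (Theorem~\ref{thm:grad}). This holds for every convex set and every strongly regular operator, with a difference step that is explicit and only polynomially small.

Second, we combine this estimate with the gap penalty. The resulting method reaches C-stationarity and Goldstein stationarity together in $\widetilde O(\delta^{-1}\eps^{-3})$ calls (Theorem~\ref{thm:main}). Up to logarithms and conditioning, this is the rate of \cite{ZLJSJ20,DDLPY22,CMO23}, now obtained without derivatives of the projection or of $\Phi$. It needs no active sets, MPCC-LICQ, strict complementarity, monotonicity, or semialgebraicity.

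Third, we prove that the randomization cannot be removed (Theorem~\ref{thm:det}) and that the conclusion cannot be raised to M-stationarity (Theorem~\ref{thm:M}).

Several ingredients are known. Differentiating a \textit{minimization} problem by solving a perturbed copy is due to \cite{Dom10}, and random linear perturbations of a lower-level problem appear in \cite{Kha23}. Our outer sampling loop adapts \cite{ZLJSJ20,DDLPY22,CMO23}. The lower bounds use the hidden-direction technique of \cite{KS22,JKLSZ23}, with new instances because a proximal oracle reveals more than a local oracle for $\Phi$. The main new ingredient is the volume argument in Theorem~\ref{thm:grad}, which handles nonsymmetric Jacobians.

\subsection{Outline and notation}

Section~\ref{sec:mpec} defines the problem and the penalty. Section~\ref{sec:grad} constructs the gradient estimate, Section~\ref{sec:conv} analyzes the method, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:concl} concludes.

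Norms are Euclidean or spectral, and $\B(x,r)$ is the open ball. Gradients are columns, and $\nabla F$ is the Jacobian of a map $F$. A function is $LC^1$ if its derivative is Lipschitz. The notation $\widetilde O$ hides logarithms.

\section{Mathematical programming with equilibrium constraints}\label{sec:mpec}

\subsection{MPEC-tailored concepts}

Let $z=(x,\lambda)\in\R^{n_x}\times\R^{m}$ and $n=n_x+m$. We consider
\begin{equation}\label{eq:mpec}
\min_{x,\lambda,\eta}\ J(x,\lambda)\quad\text{s.t.}\quad \eta=F(x,\lambda),\ \ -\eta\in\partial g(\lambda),
\end{equation}
where $g$ is proper, closed, and convex. If $g$ is the indicator of a set $K$, the constraint is a variational inequality over $K$. For $K=\R^m_+$, it reads $0\le\lambda\perp\eta\ge0$.

We write $\zeta=(p,\nu)$ for points of the graph
\[
\cG=\{(p,\nu)\mid \nu\in\partial g(p)\}.
\]
With $\Pi=\prox_g$, the map $s\mapsto(\Pi(s),s-\Pi(s))$ is a homeomorphism from $\R^m$ onto $\cG$, with inverse $s=p+\nu$. The map $\Pi$ is nonexpansive and is the gradient of a convex function \cite{RW98}.

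\begin{definition}[Stability]
A map $f$ is \textit{$\kappa$-stable} on $U\subset\cG$ if
\[
\|\zeta-\zeta'\|\le\kappa\|f(p)+\nu-f(p')-\nu'\|\quad\forall\zeta,\zeta'\in U.
\]
Matrices are regarded as linear maps.
\end{definition}

Strong regularity means that $(f+\partial g)^{-1}$ is locally single-valued and Lipschitz. It therefore gives stability near the solution. We assume this uniformly along a branch of equilibria.

\begin{assumption}\label{ass}
There are $L\ge1$, $\Delta\ge0$, an open set $\cX\ni x^0$, and an $L$-Lipschitz map $S:\cX\to\R^m$ with $\zeta(x):=(S(x),-F(x,S(x)))\in\cG$, such that:
\begin{enumerate}
\item $\nabla J$ and $\nabla F$ are bounded by $L$ and are $L$-Lipschitz.
\item $F(x,\cdot)$ is $L$-stable on $\cG\cap\B(\zeta(x),1/L)$ for all $x\in\cX$.
\item The reduced cost $\Phi(x)=J(x,S(x))$ satisfies $\Phi\ge\Phi(x^0)-\Delta$ on $\cX$, and $\B(x,1/L)\subset\cX$ whenever $\Phi(x)\le\Phi(x^0)$.
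\end{enumerate}
\end{assumption}

Suppose that the data are $C^2$, that $S$ is a continuous branch of strongly regular equilibria on an open set, and that $\{\Phi\le\Phi(x^0)\}$ is compact. Then Assumption~\ref{ass} holds for some $L$, after shrinking the open set and cutting off $J$ and $F$ far from the branch. Examples include strongly monotone problems, KKT systems under LICQ and the strong second-order condition \cite{Rob80}, and time-stepping linear complementarity systems whose one-step matrix is a P-matrix.

An algorithm is given $(x^0,S(x^0))$. One \textit{oracle call} returns $J$, $\nabla J$, $F$, and a product of $\nabla F$ or $\nabla F^T$ with a vector at one point. Alternatively, it returns $p=\prox_{g/c}(y)$ and $g(p)$ for chosen $y$ and $c>0$. For an indicator, this is one projection.

Assumption~\ref{ass} is in force throughout. \textit{The letter $C$ and the symbol $O(\cdot)$ denote constants bounded by a polynomial in $L$. They may change between occurrences, and they do not depend on $n$ or $g$.} For instance, $\Phi$ is $C$-Lipschitz.

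Let $\mathcal T(\bar\zeta)$ be the set of all limits of $\mu_k(\zeta_k-\zeta_k')$ with $\mu_k>0$ and $\zeta_k,\zeta_k'\to\bar\zeta$ in $\cG$. This is the graph of the strict graphical derivative of $\partial g$ \cite{RW98}. Define
\[
\mathcal R(z,w,v)=\nabla J(z)-\nabla F(z)^Tw-(0,v).
\]

\begin{definition}[Multiplier stationarity]
Put $\bar\zeta=(\lambda,-F(z))$.
\begin{itemize}
\item A feasible $z$ is \textit{C-stationary} if $\mathcal R(z,w,v)=0$ for some $(w,v)\in\mathcal T(\bar\zeta)$.
\item It is \textit{M-stationary} if $\mathcal R(z,w,v)=0$ for some limiting normal $(-v,w)$ to $\cG$ at $\bar\zeta$.
\item Any $z$ is \textit{$(\delta,\eps)$-C-stationary} if $\|\mathcal R(z,w,v)\|\le\eps$ for some $(w,v)=\mu(\zeta-\zeta')$ with $\mu>0$ and $\zeta,\zeta'\in\cG$ within $\delta$ of $\bar\zeta$.
\end{itemize}
\end{definition}

For the orthant, $(w,v)\in\mathcal T$ means that $v_i=0$ if $\lambda_i>0$, $w_i=0$ if $\eta_i>0$, and $v_iw_i\ge0$ otherwise. This is the condition called Clarke stationarity in \cite{LO25}. It differs from the following condition on the reduced cost, in which $\partial\Phi$ is Clarke's subdifferential.

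\begin{definition}[Goldstein stationarity]
Let $\partial_\delta\Phi(x)$ be the convex hull of the sets $\partial\Phi(x')$ with $\|x'-x\|\le\delta$. The point $x$ is \textit{$(\delta,\eps)$-Goldstein stationary} if $\dist(0,\partial_\delta\Phi(x))\le\eps$.
\end{definition}

\subsection{Gap penalty reformulation for MPEC}

For $c>0$, define
\[
\varphi^c(\lambda,\eta)=\max_p\Big\{\eta^T(\lambda-p)-g(p)-\frac c2\|\lambda-p\|^2\Big\}.
\]
The maximizer is $p_c=\prox_{g/c}(\lambda-\eta/c)$. With $\nu_c=c(\lambda-p_c)-\eta$, we have $\zeta_c=(p_c,\nu_c)\in\cG$. The D-gap function \cite{Pen97,FP03} is $\varphi^a-\varphi^b$ with $b>a>0$. We fix $\varphi=\varphi^1-\varphi^2$ and record its standard properties in terms of $\zeta_1$ and $\zeta_2$.

\begin{proposition}\label{prop:gap}
The following statements hold.
\begin{itemize}
\item The points $\zeta_1,\zeta_2$ are $\sqrt5$-Lipschitz in $(\lambda,\eta)$. Both equal $(\lambda,-\eta)$ when this point is in $\cG$.
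\item $\varphi$ is $LC^1$, and
\begin{equation}\label{eq:secant}
\nabla_\lambda\varphi=\nu_2-\nu_1,\qquad\nabla_\eta\varphi=p_2-p_1.
\end{equation}
\item For $c=1,2$,
\begin{gather}
\|\nabla\varphi\|^2\le2\varphi\le5\|\nabla\varphi\|^2,\label{eq:pl}\\
\|\zeta_c-(\lambda,-\eta)\|\le5\sqrt\varphi\le40\dist((\lambda,-\eta),\cG).\label{eq:dist}
\end{gather}
\end{itemize}
\end{proposition}
\begin{IEEEproof}
Monotonicity of $\partial g$ gives $\|\zeta-\zeta'\|\le\|c(p-p')+\nu-\nu'\|$ on $\cG$ for $c\ge1$. Since $cp_c+\nu_c=c\lambda-\eta$, the first statement follows. The gradient of the Moreau envelope gives $\nabla\varphi^c=(-\nu_c,\lambda-p_c)$, hence \eqref{eq:secant}.

Inserting each maximizer into the other maximum yields $\|\lambda-p_2\|^2\le2\varphi\le\|\lambda-p_1\|^2$. Moreover,
\[
\lambda-p_2=\nabla_\lambda\varphi+\nabla_\eta\varphi,\qquad\lambda-p_1=\nabla_\lambda\varphi+2\nabla_\eta\varphi,
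\]
and $\nabla_\lambda\varphi^T\nabla_\eta\varphi\ge0$ by monotonicity. This proves \eqref{eq:pl}. The first inequality in \eqref{eq:dist} follows because $\|\zeta_c-(\lambda,-\eta)\|=\sqrt{1+c^2}\,\|\lambda-p_c\|$. The second follows from \eqref{eq:pl} and $\|\zeta_1-\zeta_2\|\le2\sqrt5\dist((\lambda,-\eta),\cG)$.
\end{IEEEproof}

The gap penalty reformulation of \eqref{eq:mpec} is
\begin{equation}
\min_z\ J_\mu(z):=J(z)+\mu\,\varphi(\lambda,F(z)).
\end{equation}
By \eqref{eq:secant}, its multipliers are scaled secants of $\cG$:
\begin{equation}\label{eq:mult}
\nabla J_\mu(z)=\mathcal R(z,w,v),\qquad(w,v)=\mu(\zeta_1-\zeta_2).
\end{equation}
A first consequence is that the usual order of the stationarity concepts persists for every $g$.

\begin{proposition}
Every M-stationary point is C-stationary.
\end{proposition}
\begin{IEEEproof}
Let $(-v,w)$ be a proximal normal to $\cG$ at $\bar\zeta$. For large $M$, the point $\bar\zeta$ is the unique minimizer on $\cG$ of $k(\zeta)=(v,-w)^T(\zeta-\bar\zeta)+M\|\zeta-\bar\zeta\|^2$. Thus minimizers of $k(\lambda,-\eta)+\mu\varphi(\lambda,\eta)$ satisfy $(\lambda,-\eta)\to\bar\zeta$ as $\mu\to\infty$. Their stationarity gives $\mu(\zeta_1-\zeta_2)\to(w,v)$, so $(w,v)\in\mathcal T(\bar\zeta)$. The same holds for limiting normals, since they are limits of proximal normals and $\mathcal T$ has a closed graph.
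\end{IEEEproof}

\section{Gradients from two equilibria}\label{sec:grad}

The secant chosen by the penalty can give a wrong gradient of $\Phi$ for every $\mu$ (Remark~\ref{rem:wrong}). In this section, we construct a random secant that is almost correct on average.

\subsection{Perturbed and adjoint equilibria}

By Rademacher's theorem, $\Pi$ is differentiable almost everywhere. At such a point $s$, write
\[
H=\nabla\Pi(s),\qquad N_A=I+(A-I)H.
\]
The matrix $N_A$ is the derivative of $Ap+\nu$ with respect to $s$. Since $\Pi$ is a nonexpansive gradient, $H=H^T$ and $\|H\|\le1$.

\begin{lemma}\label{lem:alg}
If $A$ is $\kappa$-stable near $(\Pi(s),s-\Pi(s))$, then $\|N_A^{-1}\|\le\sqrt2\kappa$ and
\begin{equation}\label{eq:alg}
\det N_{A^T}=\det N_A,\qquad HN_{A^T}^{-1}=(HN_A^{-1})^T.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Stability along $s+\tau d$, $\tau\downarrow0$, gives $\|d\|\le\sqrt2\kappa\|N_Ad\|$. We have $N_A^T=I+H(A^T-I)$. The identity $\det(I+XY)=\det(I+YX)$ gives the first equation, and $N_A^TH=HN_{A^T}$ gives the second.
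\end{IEEEproof}

\begin{lemma}\label{lem:solve}
There are radii $r\ge r_0\ge1/C$ with the following properties. Let $x\in\cX$, let $A=\nabla_\lambda F(x,\lambda)$ for some $\lambda\in\B(S(x),r)$, and put $U=\cG\cap\B(\zeta(x),r)$ and $y_0=A^TS(x)-F(x,S(x))$.
\begin{itemize}
\item $F(x,\cdot)$, $A$, and $A^T$ are $C$-stable on $U$.
\item For $q\in\B(0,r_0)$ and $y\in\B(y_0,r_0)$, the equations
\begin{equation}\label{eq:two}
F(x,p)+\nu=q,\qquad A^Tp+\nu=y
\end{equation}
each have exactly one solution in $U$. We denote them by $\zeta(x,q)$ and $\zeta^*(y)$, respectively. They are locally $C$-Lipschitz in $(x,q)$ and in $y$.
\item From any starting point in $\B(S(x),r_0)$, either solution can be computed to accuracy $\tau\le1/2$ with $C\log(1/\tau)$ calls.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\subsection{Gradient estimate}

Fix a small $t>0$. Given $x\in\cX$, choose any $\hat\lambda$ with $\|\hat\lambda-S(x)\|\le t$, and evaluate at $(x,\hat\lambda)$
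\[
A=\nabla_\lambda F,\qquad B=\nabla_xF,\qquad h=\nabla_\lambda J.
\]
Then draw $q$ uniformly from $\B(0,t)\subset\R^m$ and set
\begin{subequations}\label{eq:est}
\begin{align}
(p,\nu)&=\zeta(x,q),\\
(p',\nu')&=\zeta^*(A^Tp+\nu+t^2h),\\
w&=(p'-p)/t^2,\\
\gamma(x)&=\nabla_xJ(x,\hat\lambda)-B^Tw.
\end{align}
\end{subequations}
With $v=(\nu'-\nu)/t^2$, we have $A^Tw+v=h$. So $(w,v)$ is a secant multiplier as in \eqref{eq:mult}, with one endpoint fixed at a randomly perturbed equilibrium.

Let $\xi$ be uniform in $\B(0,\rho)\subset\R^{n_x}$ and independent of $q$, and put $\Phi_\rho(x)=\E\,\Phi(x+\xi)$. This function is continuously differentiable, with
\begin{equation}\label{eq:smooth}
|\Phi_\rho-\Phi|\le C\rho,\qquad\nabla\Phi_\rho(x)=\E\,\nabla\Phi(x+\xi)\in\partial_\rho\Phi(x).
\end{equation}

\begin{theorem}\label{thm:grad}
There is $C$ such that, if $t\le1/(Cn)$, $0<\rho\le1$, and $\B(x,2\rho)\subset\cX$, then
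\begin{equation}\label{eq:bias}
\|\gamma(x+\xi)\|\le C,\quad\|\E\,\gamma(x+\xi)-\nabla\Phi_\rho(x)\|\le\frac{Cnt}{\rho}.
\end{equation}
An estimate satisfying \eqref{eq:bias} can be computed with $C\log(1/t)$ calls from any point within $r_0$ of $S(x+\xi)$.
\end{theorem}
\begin{IEEEproof}
Stability of $A^T$ gives $\|w\|\le C$, hence the first bound. Define
\[
\Psi(x)=\E_q\,J(x,p(x,q)).
\]
By Lemma~\ref{lem:solve}, $\Psi$ is locally Lipschitz and $|\Psi-\Phi|\le Ct$. We first prove that, at every fixed $x\in\cX$, it is differentiable and
\begin{equation}\label{eq:fixed}
\|\E_q\gamma(x)-\nabla\Psi(x)\|\le Cmt.
\end{equation}

\textit{The exact gradient.} The point $s=p(x,q)+\nu(x,q)$ solves
\begin{equation}\label{eq:normal}
F(x,\Pi(s))+s-\Pi(s)=q.
\end{equation}
The left side is Lipschitz in $s$, so it maps null sets to null sets. Hence $\Pi$ is differentiable at $s$ for almost every $q$. Fix such a $q$, and let $A_q,B_q$ be the partial Jacobians of $F$ at $(x,p(x,q))$. They differ from $A,B$ by $O(t)$.

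By Lemmas~\ref{lem:alg} and \ref{lem:solve}, the inverses of $N_A$ and $N_{A_q}$ have norm at most $C$. Since $s$ is locally Lipschitz in $(x,q)$, a first-order expansion of \eqref{eq:normal} shows that it is differentiable at $(x,q)$, with
\begin{equation}\label{eq:ds}
ds=N_{A_q}^{-1}(dq-B_q\,dx),\qquad dp=H\,ds.
\end{equation}
Therefore the gradient of $J(x,p(x,q))$ with respect to $x$ is
\[
\nabla_xJ(x,\hat\lambda)-B^T(HN_A^{-1})^Th+O(t).
\]

Put $Y(q)=A^Tp(x,q)+\nu(x,q)$. By uniqueness, $\zeta^*(Y(q))=\zeta(x,q)$. The same expansion for the second equation in \eqref{eq:two} shows that $p^*$, the first component of $\zeta^*$, is differentiable at $Y(q)$ with Jacobian $HN_{A^T}^{-1}$. Let $\omega(y)=\nabla p^*(y)h$ where this derivative exists, and $\omega(y)=0$ elsewhere. Then $\|\omega\|\le C$. By \eqref{eq:alg} and dominated convergence, $\Psi$ is differentiable at $x$ and
\begin{equation}\label{eq:exact}
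\nabla\Psi(x)=\nabla_xJ(x,\hat\lambda)-B^T\,\E\,\omega(Y)+O(t).
\end{equation}

\textit{Preservation of volume.} Write $\B_t=\B(0,t)$. The map $Y$ is Lipschitz on $\B_t$. It is injective, because $Y(q)$ determines $\zeta(x,q)$ and hence $q$. By \eqref{eq:ds}, $\nabla Y=N_{A^T}N_{A_q}^{-1}$ almost everywhere, and \eqref{eq:alg} gives
\[
\det\nabla Y=\frac{\det N_A}{\det N_{A_q}}=\det\big(I+(A-A_q)HN_{A_q}^{-1}\big).
\]
Consequently,
\begin{equation}\label{eq:vol}
(1-Ct)^m\le|\det\nabla Y|\le(1+Ct)^m.
\end{equation}
By the area formula, the random vector $Y$ has a density, and this density is at least $(1+Ct)^{-m}/\vol\B_t$ almost everywhere on $Y(\B_t)$.

\textit{Small translations.} Fix $\tau\in[0,1]$ and $q\in\B_t$, and let
\[
(p'',\nu'')=\zeta^*(Y(q)+\tau t^2h).
\]
This point is within $Ct^2$ of $\zeta(x,q)$. Thus $q''=F(x,p'')+\nu''$ is within $C't^2$ of $q$, for a constant $C'$ of the same kind as $C$.

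If $q\in\B_{t-C't^2}$, then $q''\in\B_t$, and uniqueness gives $Y(q'')=Y(q)+\tau t^2h$. Hence the set
\[
D=Y(\B_{t-C't^2})+\tau t^2h
\]
lies in both $Y(\B_t)$ and $Y(\B_t)+\tau t^2h$. On $D$, the densities of $Y$ and $Y+\tau t^2h$ both obey the lower bound above. By \eqref{eq:vol},
\[
\vol D\ge(1-Ct)^m(1-C't)^m\vol\B_t.
\]
The total variation distance between the two laws is therefore at most
\begin{equation}\label{eq:tv}
1-\Big(\frac{(1-Ct)(1-C't)}{1+Ct}\Big)^m=O(mt).
\end{equation}

\textit{The secant.} The map $p^*$ is Lipschitz and $Y$ has a density. By Fubini's theorem, almost surely,
\[
w=\frac{p^*(Y+t^2h)-p^*(Y)}{t^2}=\int_0^1\omega(Y+\tau t^2h)\,d\tau.
\]
Since $\omega$ is bounded, \eqref{eq:tv} gives $\|\E w-\E\,\omega(Y)\|\le Cmt$. Together with \eqref{eq:exact}, this proves \eqref{eq:fixed}.

\textit{Averaging in $x$.} The divergence theorem on $\B(x,\rho)$ gives
\[
\|\E\,\nabla(\Psi-\Phi)(x+\xi)\|\le\frac{n_x}{\rho}\sup|\Psi-\Phi|\le\frac{Cn_xt}{\rho}.
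\]
Combining this with \eqref{eq:fixed} and \eqref{eq:smooth} proves \eqref{eq:bias}. Finally, solving both equations in \eqref{eq:est} to accuracy $t^3$ changes $\gamma$ by $O(t)$. By Lemma~\ref{lem:solve}, these solutions and $\hat\lambda$ cost $C\log(1/t)$ calls.
\end{IEEEproof}

\begin{remark}
Almost-everywhere differentiability alone gives no usable difference step, because $H$ may oscillate at every scale. Moreover, the direction in which $\Pi$ is differenced depends on $q$. The proof avoids both problems by working in the coordinate $y$, where the direction $h$ is fixed. Although $\nabla Y$ may oscillate as much as $H$, its determinant is nearly constant. It equals one when $F$ is affine in $\lambda$.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

Let $\delta\in(0,\delta_0]$ and $\eps\in(0,1]$, and let $\chi\in(0,1/2]$ be a failure probability. Set
\begin{gather*}
\mu=\frac{C_0}{\delta\eps},\qquad\rho=\frac1\mu,\qquad t=\frac{\eps\rho}{C_0n},\qquad\ell=C_1\mu,\\
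N=1+\frac{16\Delta}{\delta\eps},\qquad T=\Big\lceil\frac{C_0}{\eps^2}\log\frac N\chi\Big\rceil.
\end{gather*}
Here $1/\delta_0$, $C_1$, and $C_0$ are sufficiently large polynomials in $L$, chosen in this order. In the inequalities below, $C$ does not depend on $C_0$, except in counts of oracle calls.

For each $x$ that it visits, Algorithm~\ref{alg} uses Lemma~\ref{lem:solve} to compute $\hat\lambda(x)$ within $t$ of $S(x)$. It sets $\hat\Phi(x)=J(x,\hat\lambda(x))$, so that $|\hat\Phi-\Phi|\le Lt$. All solves in a round start from the approximate equilibrium at the current point.

\begin{algorithm}[t]
\caption{Randomized gap penalty method}\label{alg}
\begin{algorithmic}[1]
\State Set $x=x^0$.
\State \textit{Penalty phase.} From $z^0=(x,\hat\lambda(x))$, iterate $z^{j+1}=z^j-\nabla J_\mu(z^j)/\ell$ until the first $j$ at which
\Statex \quad (a) $J_\mu(z^j)\le J_\mu(z^0)-\delta\eps/4$, or (b) $\|\nabla J_\mu(z^j)\|\le\eps$.
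\State If (a) holds, move $x$ to the $x$-part of $z^j$ and go to line 2. Otherwise set $z^+=z^j$.
\State \textit{Sampling phase.} Set $d_0=0$.
\For{$j=1,\dots,T$}
\State Set $u_j=d_{j-1}/\sqrt{\|d_{j-1}\|^2+T}$.
\State If $\hat\Phi(x-\delta u_j/2)\le\hat\Phi(x)-\delta\eps/8$, move $x$ to $x-\delta u_j/2$ and go to line 2.
\State Draw $\tau_j\in[0,1]$ and $\xi_j\in\B(0,\rho)$ uniformly.
\State Set $\gamma_j=\gamma(x-\tau_j\delta u_j/2+\xi_j)$ and $d_j=d_{j-1}+\gamma_j$.
\EndFor
\State \Return $x$ and $z^+$.
\end{algorithmic}
\end{algorithm}

The analysis has three steps.

\textit{Step 1}: the penalty phase either lowers $\Phi$ or certifies approximate C-stationarity.

\textit{Step 2}: the sampling phase lowers $\Phi$ with high probability unless $x$ is Goldstein stationary.

\textit{Step 3}: the number of rounds is at most $N$.

\subsection{C-stationarity analysis}

\begin{lemma}\label{lem:pen}
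Let $\Phi(x)\le\Phi(x^0)$ and $\bar z=(x,S(x))$. The penalty phase stays in $\B(\bar z,2\delta)$ and ends after $O(\eps^{-2})$ steps. If it moves $x$, then $\Phi$ falls by at least $\delta\eps/16$. Otherwise $\|z^+-\bar z\|\le\delta$, and $z^+$ is $(\delta,\eps)$-C-stationary with multipliers bounded by $C$.
\end{lemma}
\begin{IEEEproof}
Let $z=(x',\lambda)\in\B(\bar z,2\delta)$, and evaluate $\varphi,\zeta_1,\zeta_2$ at $(\lambda,F(z))$. By Proposition~\ref{prop:gap}, both $\zeta_c$ are within $C\delta$ of $\zeta(x')$. For small $\delta_0$, Lemma~\ref{lem:solve} thus applies to them with $A=\nabla_\lambda F(z)$. Since $\nabla\varphi$ is bounded on this ball, $\nabla J_\mu$ is $\ell$-Lipschitz there for a suitable $C_1\ge L$.

Stability of $F(x',\cdot)$ and \eqref{eq:dist} give
\[
\|\zeta_2-\zeta(x')\|\le C\|F(x',p_2)+\nu_2\|\le C\sqrt\varphi.
\]
Hence $\|\lambda-S(x')\|\le C\sqrt\varphi$, and
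\begin{equation}\label{eq:lower}
J_\mu(z)\ge\Phi(x')-C\sqrt\varphi+\mu\varphi\ge\Phi(x')-C/\mu.
\end{equation}
At the starting point, \eqref{eq:dist} and $t\le1/\mu$ give
\begin{equation}\label{eq:start}
J_\mu(z^0)\le\Phi(x)+Lt+C\mu t^2\le\Phi(x)+C/\mu.
\end{equation}

We show by induction that $\|z^j-\bar z\|\le3\delta/4$ as long as (a) fails. Since $\nabla J_\mu(\bar z)=\nabla J(\bar z)$, the step from such a point has length at most $3\delta/4+L/\ell\le\delta$. So $z^{j+1}\in\B(\bar z,2\delta)$. If (b) also fails, the descent lemma gives
\[
J_\mu(z^j)-J_\mu(z^{j+1})\ge\max\Big\{\frac{\eps^2}{2\ell},\ \frac\eps2\|z^{j+1}-z^j\|\Big\}.
\]
While (a) fails, the path length is therefore below $\delta/2$. As $t\le\delta/4$, this closes the induction. The number of steps is at most $1+\ell\delta/(2\eps)=O(\eps^{-2})$.

In case (a), \eqref{eq:lower} and \eqref{eq:start} show that $\Phi$ falls by at least $\delta\eps/4-C/\mu\ge\delta\eps/16$. Otherwise, the multipliers \eqref{eq:mult} satisfy $\|\mathcal R(z^+,w,v)\|\le\eps$, so $\|A^Tw+v\|\le L+1$. Stability of $A^T$ gives $\|(w,v)\|\le C$. By \eqref{eq:pl} and \eqref{eq:dist}, both $\zeta_c$ are within $C/\mu\le\delta$ of $(\lambda^+,-F(z^+))$.
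\end{IEEEproof}

\subsection{Goldstein stationarity analysis}

\begin{lemma}\label{lem:samp}
Let $\Phi(x)\le\Phi(x^0)$. A move in the sampling phase lowers $\Phi$ by at least $\delta\eps/16$. If $x$ is not $(\delta,\eps)$-Goldstein stationary, the phase ends without a move with probability at most $\chi/N$.
\end{lemma}
\begin{IEEEproof}
A move lowers $\Phi$ by at least $\delta\eps/8-2Lt\ge\delta\eps/16$.

Suppose that $\dist(0,\partial_\delta\Phi(x))>\eps$. By separation, there is a unit vector $e$ whose inner product with every element of $\partial_\delta\Phi(x)$ is at least $\eps$. Put $x_j=x-\tau_j\delta u_j/2$. Since $\|u_j\|\le1$ and $\rho\le\delta/4$, \eqref{eq:smooth} gives
\[
e^T\nabla\Phi_\rho(x_j)\ge\eps.
\]
If trial $j$ is rejected, integration over $\tau_j$ gives
\begin{align*}
\E_{\tau_j}\,u_j^T\nabla\Phi_\rho(x_j)&=\frac2\delta\big[\Phi_\rho(x)-\Phi_\rho(x-\delta u_j/2)\big]\\
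&\le\frac\eps4+\frac{C(t+\rho)}\delta\le\frac{3\eps}8.
\end{align*}

By Theorem~\ref{thm:grad}, the bias of $\gamma_j$ is at most $C\eps/C_0\le\eps/16$, and $\|\gamma_j\|\le\Gamma$ with $1\le\Gamma\le C$. Define $X_j=(e-u_j)^T\gamma_j$ if the first $j$ trials are rejected, and $X_j=\eps/2$ otherwise. Then $|X_j|\le2\Gamma$, and the conditional mean of $X_j$ given the past is at least $\eps/2$. The Azuma--Hoeffding inequality yields
\begin{equation}\label{eq:azuma}
\Pr\Big(\sum_{j=1}^TX_j\le\frac{T\eps}4\Big)\le\exp\Big(-\frac{T\eps^2}{128\Gamma^2}\Big)\le\frac\chi N.
\end{equation}

The function $d\mapsto\sqrt{\|d\|^2+T}$ has gradient $u_j$ at $d_{j-1}$, and its Hessian has norm at most $T^{-1/2}$. If all trials are rejected, it follows that
\[
e^Td_T\le\sqrt{\|d_T\|^2+T}\le\sqrt T+\sum_{j=1}^Tu_j^T\gamma_j+\frac{\Gamma^2\sqrt T}2.
\]
Then $\sum_jX_j\le(1+\Gamma^2/2)\sqrt T\le T\eps/4$, which is the event in \eqref{eq:azuma}.
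\end{IEEEproof}

\subsection{Complexity analysis}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, with any proper closed convex $g$. Let $\delta\in(0,\delta_0]$, $\eps\in(0,1]$, and $\chi\in(0,1/2]$. Algorithm~\ref{alg} stops after at most
\begin{equation}\label{eq:count}
C\Big(\frac1{\eps^2}+\frac\Delta{\delta\eps^3}\Big)\log\Big(\frac N\chi\Big)\log\Big(\frac n{\delta\eps}\Big)
\end{equation}
oracle calls, where $N=1+16\Delta/(\delta\eps)$, and $C$ and $1/\delta_0$ are polynomial in $L$. Its output satisfies $\Phi(x)\le\Phi(x^0)$ and has the following properties.
\begin{itemize}
\item The point $z^+$ is within $\delta$ of $(x,S(x))$ and is $(\delta,\eps)$-C-stationary, with multipliers bounded by $C$.
\item With probability at least $1-\chi$, the point $x$ is $(\delta,\eps)$-Goldstein stationary for $\Phi$.
\end{itemize}
\end{theorem}
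\begin{IEEEproof}
Every move lowers $\Phi$ by at least $\delta\eps/16$. Hence Lemmas~\ref{lem:pen} and \ref{lem:samp} apply in every round, and there are at most $N$ rounds. Lemma~\ref{lem:pen} gives the first property. Lemma~\ref{lem:samp}, applied conditionally on the start of each round, and a union bound give the second.

Every $x'$ visited in a round is within $2\delta$ of the current $x$. Thus $x'\in\cX$ and $\|\hat\lambda(x)-S(x')\|\le t+2L\delta<r_0$. By Lemma~\ref{lem:solve} and Theorem~\ref{thm:grad}, a round costs $O(\eps^{-2}+T\log(1/t))$ calls. This gives \eqref{eq:count}.
\end{IEEEproof}

\begin{corollary}
Let $x^k$ be the outputs for $\delta_k,\eps_k\to0$ and $\sum_k\chi_k<\infty$. Almost surely, for every limit point $\bar x$, the point $(\bar x,S(\bar x))$ is C-stationary and $0\in\partial\Phi(\bar x)$.
\end{corollary}
\begin{IEEEproof}
The third part of Assumption~\ref{ass} gives $\bar x\in\cX$. Along a subsequence converging to $\bar x$, the bounded multipliers have a cluster point. It belongs to $\mathcal T(\zeta(\bar x))$ and makes $\mathcal R$ vanish. By the Borel--Cantelli lemma, all but finitely many $x^k$ are $(\delta_k,\eps_k)$-Goldstein stationary. Since $\partial\Phi$ is upper semicontinuous with compact convex values, $0\in\partial\Phi(\bar x)$.
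\end{IEEEproof}

\section{Lower bounds}\label{sec:lower}

Both lower bounds use strongly convex lower-level problems. They remain valid when the algorithm knows $J$ and $F$ completely.

Let $V:\R^m\to\R$ have a $1/4$-Lipschitz gradient, and set
\begin{equation}\label{eq:W}
W(s)=\tfrac14\|s\|^2+V(s),\qquad g=W^*-\tfrac12\|\cdot\|^2,
\end{equation}
where $W^*$ is the convex conjugate. The function $W$ is strongly convex with a $3/4$-Lipschitz gradient. Hence $g$ is convex and $\Pi=\nabla W$. We take $F(x,\lambda)=\lambda-Ex$ with $\|E\|=1$. This map is $1$-stable on $\cG$, and $S(x)=\nabla W(Ex)$. We use $\cX=\R^{n_x}$ and $x^0=0$.

A proximal query $(y,c)$ is answered by the unique $(p,\nu)\in\cG$ with $cp+\nu=cy$. We call $s=p+\nu$ its \textit{probe}. We have $p=\nabla W(s)$ and $g(p)=s^Tp-W(s)-\|p\|^2/2$. So the answer is unchanged if $V$ is replaced by another admissible function with the same value and gradient at the probe.

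\subsection{Necessity of randomization}

\begin{theorem}\label{thm:det}
There are absolute constants $L,\Delta$ with the following property. Every deterministic algorithm that makes at most $n_x-2$ calls fails to return a $(1,1/2)$-Goldstein stationary point on some instance of Assumption~\ref{ass} with $m=n_x+1$.
\end{theorem}
\begin{IEEEproof}
Write $s=(x,\tau)\in\R^{n_x}\times\R$ and $Ex=(x,0)$. For a unit vector $e$, let
\[
V_e(x,\tau)=\alpha\,\frac{\tau\,(e^Tx)^3}{(e^Tx)^2+\tau^2},
\]
with value zero where the denominator vanishes. As a function of $(e^Tx,\tau)$, it is homogeneous of degree two and smooth off the origin. Its gradient is therefore $1/4$-Lipschitz for a small absolute $\alpha>0$. Both $V_e$ and $\nabla V_e$ vanish where $e^Tx=0$.

Take $J=\sin(\lambda_m/\alpha)$. The last component of $S(x)$ is $\alpha e^Tx$, so
\[
\Phi(x)=\sin(e^Tx).
\]
Run the algorithm with $V=0$. Choose $e$ orthogonal to its output and to the $x$-parts of all its probes. The run with $V_e$ is identical. At the output, $\dist(0,\partial_1\Phi)=\cos1>1/2$.
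\end{IEEEproof}

\begin{remark}\label{rem:wrong}
For $V=0$, the penalty term in this example is a positive multiple of $\mu\|2\lambda-Ex\|^2$. Thus $J_\mu$ has stationary points at which only $\lambda_m$ is nonzero and which tend to the origin. Their probes have zero $x$-part, so they are stationary for every $V_e$ as well. The origin is then C-stationary, although $\Phi$ is analytic and $\|\nabla\Phi(0)\|=1$. The sampling phase excludes such limits.
\end{remark}

\subsection{Hardness of M-stationarity}

Now take $E=I$, so that $\nabla_xF$ is nonsingular. For the orthant, this would imply MPCC-LICQ. Let $\partial_M$ denote the limiting subdifferential. The linear isomorphism $(x,\lambda)\mapsto(\lambda,x-\lambda)$ maps the graph of $S$ onto $\cG$. By the scalarization formula for coderivatives of Lipschitz maps \cite[Prop.~9.24]{RW98}, M-stationarity is then equivalent to $0\in\partial_M\Phi(x)$.

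\begin{theorem}\label{thm:M}
There are absolute constants $L,\Delta,\eps_0>0$ with the following property. Let $n_x=m\ge3$, and consider a randomized algorithm that makes at most $T$ calls. On some instance of Assumption~\ref{ass} with $F=\lambda-x$, its output lies within $\eps_0$ of the set
\begin{equation}\label{eq:Mset}
\{x\mid\dist(0,\partial_M\Phi(x))\le\eps_0\}
\end{equation}
with probability at most $(T+1)\exp(-(m-1)/18)$.
\end{theorem}

The set \eqref{eq:Mset} contains all M-stationary points, and hence all local minimizers.

\begin{IEEEproof}
Fix a smooth $\psi:\R\to\R$ with $\psi=0$ on $(-\infty,1/2]$ and $\psi(1)=1$. For a unit vector $e$ with zero first coordinate, let
\[
V_0(s)=\alpha s_1\|s\|,\qquad V_e(s)=V_0(s)\Big[1-\beta\psi\Big(\frac{e^Ts}{\|s\|}\Big)\Big],
\]
with $V_e(0)=0$. Write
\[
f_e=\alpha^{-1}\partial V_e/\partial s_1=f_0-\beta k_e,
\]
where $f_0(s)=\|s\|+s_1^2/\|s\|$ and $k_e$ does not depend on $\alpha$ or $\beta$. These functions are positively homogeneous of degree one and smooth off the origin. Also, $f_e(e)=1-\beta$.

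We first choose $\beta$. For $m=3$, Sard's theorem gives $\beta>2$ such that $1/\beta$ is a regular value of $k_e/f_0$ on the unit sphere. If $\nabla f_e(s)=0$ on the sphere, Euler's identity gives $f_e(s)=0$. Then $s$ is a critical point of $k_e/f_0$ with value $1/\beta$, which is impossible. Hence
\begin{equation}\label{eq:c0}
\|\nabla f_e(s)\|\ge c_0\quad\forall s\ne0,
\end{equation}
for some $c_0\in(0,1]$. The same $\beta$ and $c_0$ work for every $m$ and $e$. Indeed, any $s$ lies in a three-dimensional subspace containing $e$ and the first axis, and the restriction of $f_e$ to it is isometric to the function just considered.

Next, $V_e$ is positively homogeneous of degree two. Near the sphere, it is a fixed smooth function of $(s_1,e^Ts,\|s\|^2)$. Its Hessian is thus bounded by an absolute multiple of $\alpha$, and the same holds for $V_0$. Fix an absolute $\alpha\le1$ for which both are admissible in \eqref{eq:W}. Take
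\[
J(x,\lambda)=\alpha^{-1}\Big(\lambda_1-\tfrac12x_1+\sqrt{1+\|x\|^2}\Big).
\]
Then $\Phi(x)=f_e(x)+\alpha^{-1}\sqrt{1+\|x\|^2}$. Since $|f_e(x)|\le\|x\|/(4\alpha)$, we have $\Phi\ge0$, and Assumption~\ref{ass} holds with absolute constants.

Put $\eps_0=\alpha c_0/16$. Three kinds of points lie outside \eqref{eq:Mset}.
\begin{itemize}
\item If $e^Tx<\|x\|/2$, then $f_e=f_0$ near $x$, and the radial derivative of $\Phi$ is at least one.
\item If $0<\|x\|\le8\eps_0$, then \eqref{eq:c0} gives $\|\nabla\Phi(x)\|\ge c_0/2$.
\item At $x=0$, limits of nearby gradients have norm at least $c_0$. Every Fr\'echet subgradient $d$ satisfies $e^Td\le1-\beta<-1$.
\end{itemize}
So every point of \eqref{eq:Mset} has $\|x\|>8\eps_0$ and $e^Tx\ge\|x\|/2$. Any point within $\eps_0$ of it belongs to
\[
\mathcal K_e=\{s\ne0\mid e^Ts\ge\|s\|/3\}.
\]
Outside $\mathcal K_e$, the functions $V_e$ and $V_0$ agree together with their gradients.

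Fix the random choices of the algorithm and run it with $V_0$. If neither its probes nor its output lie in $\mathcal K_e$, the run with $V_e$ is identical and fails. Draw $e$ uniformly from the unit sphere of $\{s_1=0\}$. By the spherical cap bound \cite[Lemma~2.2]{Bal97}, a fixed vector lies in $\mathcal K_e$ with probability at most $\exp(-(m-1)/18)$. A union bound, followed by averaging over the random choices, shows that some $e$ satisfies the claim.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

For strongly regular MPECs, proximal evaluations suffice to reach C-stationarity and Goldstein stationarity at a cost logarithmic in the dimension. In the same oracle model, deterministic methods need at least linearly many calls, and M-stationarity needs exponentially many. Efficient guarantees of M- or strong stationarity must therefore use special structure of the constraint set.

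Our assumption replaces MPCC-LICQ by strong regularity, so it does not cover every MPCC considered in \cite{LO25}. We have not optimized the dependence on $L$, and we do not prove that the exponent of $\eps$ in \eqref{eq:count} is optimal.

\appendix[Proof of Lemma~\ref{lem:solve}]

We solve both equations by gradient descent on a D-gap function. Related linear rates under error bound conditions appear in \cite{LMY22,ZZZ25}. In the first two parts, constants are polynomial in $L$ and $\kappa$.

\textit{Descent.} Let $\bar\zeta=(\bar p,\bar\nu)\in\cG$ and $0<R\le1$. Let $\nabla f$ be bounded by $L$ and $L$-Lipschitz. Suppose that $\nabla f(\lambda)^T$ is $\kappa$-stable on $\cG\cap\B(\bar\zeta,R)$ for all $\lambda\in\B(\bar p,R)$. Put $\theta(\lambda)=\varphi(\lambda,f(\lambda))$, and take $\lambda^0$ with
\[
\sigma:=\|\lambda^0-\bar p\|+\|f(\bar p)+\bar\nu\|\le R/C
\]
for a large $C$.

For $\lambda\in\B(\bar p,R/(20L))$, Proposition~\ref{prop:gap} places $\zeta_1,\zeta_2$ in $\B(\bar\zeta,R)$. On this ball of $\lambda$, the gradient
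\[
\nabla\theta=\nabla f(\lambda)^T(p_2-p_1)+\nu_2-\nu_1
\]
is $C$-Lipschitz. Stability and \eqref{eq:pl} give $\theta/C\le\|\nabla\theta\|^2\le C\theta$. While the iterates remain in the ball, gradient descent with step $1/C$ thus reduces $\theta$ by a factor $1-1/C$ per step. The step lengths sum to at most $C\sqrt{\theta(\lambda^0)}\le C\sigma$, so by induction the iterates never leave the ball. They converge to a zero $Q(\lambda^0)$ of $\theta$, with
\begin{equation}\label{eq:Q}
\|\lambda^j-Q(\lambda^0)\|\le C(1-1/C)^j\sqrt{\theta(\lambda^0)}.
\end{equation}
By \eqref{eq:dist}, the zeros of $\theta$ are the solutions of $0\in f(p)+\partial g(p)$. The map $Q$ fixes such solutions. It is continuous because the convergence is uniform.

\textit{The adjoint equation.} Let $\|A\|\le L$, and let $A$ be $\kappa$-stable on $\cG\cap\B(\bar\zeta,R)$. We claim that $A^T$ is $C$-stable on $\cG\cap\B(\bar\zeta,R/C)$. Take $\zeta,\zeta'$ in this set, and put $y=A^Tp+\nu$ and $y'=A^Tp'+\nu'$. By density and continuity, we may assume that $\Pi$ is differentiable at $p+\nu$.

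By Lemma~\ref{lem:alg}, $N_{A^T}$ is nonsingular there. Hence $p+\nu$ is an isolated solution of $A^T\Pi(s)+s-\Pi(s)=y$, and $p$ is an isolated solution of $y\in A^T\lambda+\partial g(\lambda)$.

Apply the first part to $f(\lambda)=A^T\lambda-y$. For large $C$, the map $Q$ is defined on the segment $[p,p']$. Its image is a connected set of solutions containing $p$, so $Q(p')=p$. By \eqref{eq:Q} and \eqref{eq:dist},
\[
\|p'-p\|\le C\sqrt{\theta(p')}\le C\|y'-y\|.
\]
Since $\nu'-\nu=y'-y-A^T(p'-p)$, the claim follows.

\textit{Application.} Let $A_0=\nabla_\lambda F(x,S(x))$. On the ball of radius $1/(2L^2)$ about $S(x)$, the map $F(x,\cdot)-A_0$ is $1/(2L)$-Lipschitz. So $A_0$ is $2L$-stable on $\cG\cap\B(\zeta(x),1/(2L^2))$. By the second part, there are $\kappa\le C$ and $R\in[1/C,1/(2L^2)]$ such that $A_0$ and $A_0^T$ are both $\kappa$-stable on $\cG\cap\B(\zeta(x),R)$.

Set $r=\min\{R,1/(2\kappa L)\}$. Every matrix $A$ in the lemma satisfies $\|A-A_0\|\le1/(2\kappa)$. Thus $A$ and $A^T$ are $2\kappa$-stable on $U$, which proves the first statement.

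The first part now applies, with $\bar\zeta=\zeta(x)$ and radius $r$, to both $f=F(x,\cdot)-q$ and $f=A^T(\cdot)-y$. For $r_0=r/C$ with large $C$, it produces solutions of \eqref{eq:two} in $\B(\zeta(x),r/2)$. The estimate \eqref{eq:Q} gives the number of calls. Stability gives uniqueness in $U$ and Lipschitz continuity in $q$ and $y$.

Finally, for $x'$ near $x$, the point $\zeta(x',q)$ lies in $U$. Stability of $F(x,\cdot)$ then gives $\|\zeta(x',q)-\zeta(x,q)\|\le C\|x'-x\|$. \hfill$\blacksquare$

\end{document}
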